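# CONTINUOUS TIME MARKOV DECISION PROCESSES: WHEN THE RETURN DISTRIBUTION DETERMINES THE REWARD PROCESS

Claude

*Autonomous unpublished manuscript*

Two continuous time Markov reward processes are supposed to have the same distribution of total discounted return. If both have finitely many states and the discount rate exceeds twice their largest jump rate, then their entire reward rate processes have the same law. The factor 2 is best possible. Lump rewards may be included, provided each is counted as the equivalent perpetuity. With finitely many reward rates and no lumps, the factor 3.1 suffices on arbitrary state spaces. Two given finite models with different reward processes can share a return distribution at only finitely many discount rates. Consequently, outside a finite set of discount rates, all moment optimal policies of a finite state and action process generate the same reward process in law.

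**1. Introduction.** This paper asks how much of a continuous time reward process can be read from the distribution of one random variable, its total discounted return. The question comes from Jaquette (1975). His algorithm for a moment optimal policy discards policies one moment at a time, and stops when the survivors have equal return distributions. What do the survivors have in common? They need not behave alike. Let $\alpha$ be the discount rate and let $\tau$ be exponential with rate $\alpha$. Then $e^{-\alpha\tau}$ is uniform, so being paid until time $\tau$ and being paid from time $\tau$ onward give the same return distribution.

We show that such coincidences are exceptional. Between finite models with jump rates at most $q$ they never occur when $\alpha>2q$, whatever the number of states and the values of the rewards, and they can occur at any $\alpha<2q$. For a given pair of finite models they occur at finitely many $\alpha$ only. For reward rates taking finitely many values, a threshold of the same kind holds on arbitrary state spaces. No irreducibility is assumed, and many states may share a reward rate.

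The classical identifiability theory of Blackwell and Koopmans (1957) starts from the law of the whole observed process, which is what we recover. Uniqueness from a single discounted sum is known under independence assumptions. If the reward rate is resampled independently at Poisson times of known rate, the return is a multiple of a Dirichlet mean, and uniqueness follows from the Markov–Krein correspondence; see Cifarelli and Regazzini (1990) and Lijoi and Regazzini (2004). Behme and Lindner (2015) study the corresponding question for Lévy processes.

For Markov chains the problem also arises in gene expression. Herbach (2019) recovers the generator from the joint stationary law of the state and the vector of discounted occupation times. Lippitt, Sethuraman and Tang (2021) ask what a scalar function of that vector determines, and treat a special example. Pemmasani (2026) shows that the law of the undiscounted occupation vector of an irreducible chain determines the principal minors of its generator.

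Section 2 sets up the model. Section 3 proves the sharp result for finite models, and Section 4 treats general state spaces by a different method. Section 5 describes all moment optimal policies.

**2. Preliminaries and notations.** A *finite model* has a finite state space $S$, an initial distribution $\nu$, reward rates $r(i)$, and rates $q(j,l\mid i)\ge0$, finitely many of them nonzero. At rate $q(j,l\mid i)$ the process $X$ moves from $i$ to $j$ and collects the real lump reward $l$. We allow $j=i$. The *jump rate* at $i$ is $q_i=\sum_{j,l}q(j,l\mid i)$. A stationary policy in Jaquette's setting gives a finite model without lumps.

Let $Y_t=r(X_t)$ and let $L_t$ be the sum of the lumps collected by time $t$. The *reward process* is $(Y,L)$, and the return is
$$R=\int_0^\infty e^{-\alpha t}\,(Y_t\,dt+dL_t),\qquad \alpha>0 .$$
Put $Z_t=Y_t/\alpha+L_t$. Thus $\alpha Z_t$ is the reward rate after each lump has been exchanged for a perpetuity, and $\alpha Z=Y$ if there are no lumps. Integration by parts gives
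$$R=Z_0+\sum_{t>0}e^{-\alpha t}(Z_t-Z_{t-}).\tag{2.1}$$

When lumps are allowed, $Y$ and $L$ cannot be recovered separately at a fixed $\alpha$. Let $\phi$ vanish on the support of $\nu$. Subtracting $\alpha\phi(i)$ from $r(i)$ and adding $\phi(j)-\phi(i)$ to each lump changes neither $Z$ nor $R$. This is the reward shaping of Ng, Harada and Russell (1999).

For real $c$, let $G_c(i,j)$ be the rate of transitions from $i$ to $j$ that change $Z$ by $c$, with $q_i$ subtracted from $G_0(i,i)$. Fix $q>0$ with $q\ge q_i$ for all $i$, and define
$$G(z)=\sum_cG_ce^{cz},\qquad T(z)=I+G(z)/q=\sum_cT_ce^{cz}.$$
Then $Q=G(0)$ is the generator of $X$, each $T_c$ is nonnegative, and $T(0)$ is stochastic. Let $v(z)=\sum_cv_ce^{cz}$ be the row vector with components $\nu_ie^{zr(i)/\alpha}$.

By adding null transitions, we may run the process at the events $\tau_1<\tau_2<\cdots$ of an independent Poisson process of rate $q$. The probability that $Z_0=c_0$ and that the first $m$ events change $Z$ by $c_1,\dots,c_m$ is
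$$v_{c_0}T_{c_1}\cdots T_{c_m}\mathbf 1 .\tag{2.2}$$
These numbers determine the law of $Z$.

Let $\Phi(z)$ be the column vector with components $E_i\exp(z(R-Z_0))$, so that $Ee^{zR}=v(z)\Phi(z)$. The next lemma is a form of the equation $\theta_f\mathbf U_{f^\infty}=\mathbf 0$ of Jaquette (1975).

**LEMMA 2.1.** *The function $\Phi$ is entire, $\Phi(0)=\mathbf 1$, and*
$$\alpha z\,\Phi'(z)=G(z)\Phi(z).\tag{2.3}$$

PROOF. By (2.1), $|R-Z_0|$ is at most a constant times $\sum_me^{-\alpha\tau_m}$, which has all exponential moments by Campbell's formula. Hence $\Phi$ is entire. Conditioning on the first event gives
$$\Phi(z)=\int_0^\infty qe^{-qt}\,(T\Phi)(ze^{-\alpha t})\,dt .$$
On a function of $ze^{-\alpha t}$ the operator $\alpha z\,\partial_z$ acts as $-\partial_t$. Integration by parts now gives $\alpha z\Phi'=qT\Phi-q\Phi$. ∎

**LEMMA 2.2.** *For each $b>1$ there is an inner product on complex row vectors for which $u\mapsto uT(it)$ has norm at most $b$ for every real $t$.*

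PROOF. Let $P=T(0)$ and $m=\sum_{k\ge0}b^{-2k}\mathbf 1^{\top}P^k$. The row vector $m$ is positive and $mP\le b^2m$. Since $|T(it)|\le P$ entrywise, every column vector $x$ satisfies $|T(it)x|^2\le P|x|^2$ componentwise. So $T(it)$ has norm at most $b$ on $\ell^2(m)$. Give row vectors the dual inner product. ∎

We use some exterior algebra. A square matrix $B$ acts on the $d$th exterior power of the space of row vectors by
$$(u_1\wedge\cdots\wedge u_d)B^{(d)}=\sum_ju_1\wedge\cdots\wedge u_jB\wedge\cdots\wedge u_d .$$
The map $B\mapsto B^{(d)}$ is linear. The eigenvalues of $B^{(d)}$ are the sums of $d$ eigenvalues of $B$, the latter listed with multiplicity.

A vector $p=u_1\wedge\cdots\wedge u_d$ is called *decomposable*. If it is nonzero, it *represents* the span $V$ of the $u_j$. Decomposable vectors are characterized by the Plücker relations, which are polynomial equations in their coordinates. Given an inner product and an orthonormal basis $e_1,\dots,e_d$ of $V$, put $\operatorname{tr}_VB=\sum_j\langle e_jB,e_j\rangle$. Taking the inner product with $e_1\wedge\cdots\wedge e_d$ shows that
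$$pB^{(d)}=\kappa p\quad\text{implies}\quad\kappa=\operatorname{tr}_VB .\tag{2.4}$$

**3. Recovering the reward process of a finite model.** Take two finite models with jump rates at most $q$, and mark the second by a tilde. We place them side by side. In this section $G,T,Q$ are the block diagonal matrices of the pair, of order $n$, and $\Phi$ is the stacked column vector. The row vector $v$ consists of the first model's vector followed by minus the second's. Thus $R=_{\mathscr D}\tilde R$ means $v\Phi\equiv0$. If all the products (2.2) vanish for the pair, then $Z=_{\mathscr D}\tilde Z$.

Let $\Gamma$ be the additive group generated by the exponents occurring in $G$ and $v$. Let $\mathscr E$ be the ring of finite sums $\sum_{\gamma\in\Gamma}a_\gamma e^{\gamma z}$ with complex coefficients. Since $\Gamma$ is free abelian of finite rank, $\mathscr E$ is a Laurent polynomial ring. The functions $z^je^{\gamma z}$ are linearly independent, so $\mathscr E[z]$ is a polynomial ring over $\mathscr E$ and has unique factorization. "Degree" will mean degree in $z$ over $\mathscr E$. Let $K$ be the field of fractions of $\mathscr E[z]$.

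For $\kappa\in\mathscr E$, write $[\kappa]$ for the coefficient of $e^{0z}$. It is the mean value of $\kappa(it)$ over real $t$, and $[\kappa']=0$.

The first lemma attaches a positive integer $k$ to every coincidence. It adapts Fuchs' relation between the exponents of a differential system, and the Wronskian degree count used in multiplicity estimates; see Bertrand and Beukers (1985).

**LEMMA 3.1.** *Suppose $R=_{\mathscr D}\tilde R$ but $Z$ and $\tilde Z$ have different laws. Then there are integers $d\le n$ and $1\le k\le d(d-1)/2$, an element $\kappa\in\mathscr E$, and a $d$-vector*
$$w=w_0+zw_1+\cdots+z^kw_k,$$
*decomposable over $K$, with the following properties. Each $w_j$ has coordinates in $\mathscr E$, $w_0\ne0$, $w_k$ is a nonzero constant vector, and*
$$w_0G^{(d)}=\kappa w_0,\qquad w_kG_0^{(d)}=([\kappa]-k\alpha)\,w_k .\tag{3.1}$$

PROOF. For a row vector $u\in K^n$ put $\nabla u=\alpha zu'+uG$. By (2.3), $(\nabla u)\Phi=\alpha z(u\Phi)'$. Let $d$ be the largest integer for which $v,\nabla v,\dots,\nabla^{d-1}v$ are independent over $K$, and let $M$ be their span. The product rule shows that $\nabla M\subset M$. Since $v\Phi=0$, we have $u\Phi=0$ for all $u\in M$.

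The vector $\nabla^jv$ has coordinates in $\mathscr E[z]$ of degree at most $j$. Divide $v\wedge\nabla v\wedge\cdots\wedge\nabla^{d-1}v$ by a greatest common divisor of its coordinates, and call the result $w$. Its degree $k$ is at most $d(d-1)/2$, and $w_0\neq0$ because $z$ does not divide $w$. Invariance of $M$ gives
$$\alpha zw'+wG^{(d)}=\kappa w\tag{3.2}$$
for some $\kappa\in K$. The coordinates of $w$ have no common factor, so $\kappa\in\mathscr E[z]$. Comparing degrees gives $\kappa=\kappa_0+z\kappa_1$ with $\kappa_0,\kappa_1\in\mathscr E$.

The coefficient of $z^{k+1}$ in (3.2) is $\alpha w_k'=\kappa_1w_k$. Under multiplication in $\mathscr E$ the largest exponents add, and so do the smallest, while differentiation creates no new exponent. Therefore $\kappa_1$ is constant, and $w_k$ is a constant vector times $e^{\gamma z}$, where $\gamma=\kappa_1/\alpha\in\Gamma$. Replace $w$ by $e^{-\gamma z}w$. Now $w_k$ is constant and (3.2) holds with $\kappa=\kappa_0$. Its coefficient of $z^j$ reads
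$$j\alpha w_j+\alpha w_{j-1}'+w_jG^{(d)}=\kappa w_j,\qquad w_{-1}=0 .$$
The case $j=0$ is the first equation of (3.1). Applying $[\,\cdot\,]$ to the case $j=k$ gives the second.

It remains to exclude $k=0$. In that case $w$ is constant and represents a subspace $V\subset\mathbb C^n$. Since $M=\{u:u\wedge w=0\}$, a vector $\sum_cu_ce^{cz}$ with constant $u_c$ lies in $M$ exactly when every $u_c$ lies in $V$. Hence every $v_c$ lies in $V$. For $u\in V$ we have $uG=\nabla u\in M$, so $V$ is invariant under each $G_c$ and each $T_c$. Also $u\mathbf 1=u\Phi(0)=0$ for $u\in V$. All the products (2.2) therefore vanish, so $Z=_{\mathscr D}\tilde Z$, contrary to hypothesis. ∎

By (3.1), $k\alpha$ is a difference of two traces with $d$ terms each. The next lemma shows that all but at most $k$ terms of each trace cancel. This makes the threshold independent of the number of states.

**LEMMA 3.2.** *Let $p(\zeta)=p_0+\zeta p_1+\cdots+\zeta^kp_k$ be a complex $d$-vector that is decomposable for every $\zeta\in\mathbb C$. Suppose $p_0$ and $p_k$ are nonzero and represent $V$ and $V_\infty$. Then $\dim(V\cap V_\infty)\ge d-k$.*

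PROOF. Put $m=d-\dim(V\cap V_\infty)$. Choose a basis in which $V_\infty$ and $V$ are the coordinate subspaces with index sets $I=\{1,\dots,d\}$ and $J=\{m+1,\dots,m+d\}$. The coordinate $p_I(\zeta)$ has degree $k$, and all other coordinates have smaller degree.

For large $\zeta$, the vector $p(\zeta)$ represents the row space of a matrix $(I_d,\ B(\zeta))$. Up to sign, each entry of $B$ is one of the other coordinates divided by $p_I$, so $B(\zeta)=O(|\zeta|^{-1})$. Up to sign, $p_J/p_I$ is an $m\times m$ minor of $B$. Hence $p_J(\zeta)=O(|\zeta|^{k-m})$. But $p_J$ is a polynomial with $p_J(0)\ne0$, so $m\le k$. ∎

**THEOREM 1.** *Let two finite models have jump rates at most $q$, and suppose $R=_{\mathscr D}\tilde R$ at the discount rate $\alpha$. Then the processes $Z$ and $\tilde Z$ have the same law under either of the following conditions.*

(a) *$\alpha>2q$.*

(b) *There are no lumps, and $\alpha$ is not of the form $(\sigma-\sigma^0)/k$. Here, for some $d\le n$, $\sigma$ is a sum of $d$ eigenvalues of $Q$, $\sigma^0$ is a sum of $d$ eigenvalues of $Q^0$, and $k$ is an integer with $1\le k\le d(d-1)/2$. The matrix $Q^0$ is $Q$ with the entries joining states of different reward rates set to zero.*

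*Without lumps, the conclusion is that $Y$ and $\tilde Y$ have the same law. The factor $2$ in* (a) *cannot be lowered, even for models with eight states, no lumps, and reward rates $0$ and $1$.*

PROOF. Suppose $Z$ and $\tilde Z$ have different laws, and take $d,k,\kappa,w$ from Lemma 3.1.

(a) Fix $b>1$ and use the inner product of Lemma 2.2. For real $t$ outside a discrete set, $w_0(it)\ne0$. Evaluating elements of $\mathscr E$ at $it$ and sending $z$ to $\zeta$ is a ring homomorphism from $\mathscr E[z]$ to $\mathbb C$. It preserves the Plücker relations, so $\sum_j\zeta^jw_j(it)$ is decomposable for every $\zeta$, and so is its leading coefficient $w_k$. Let $V_t$ and $V_\infty$ be the subspaces represented by $w_0(it)$ and $w_k$.

Consider the element $\chi(z)=\kappa(z)-\operatorname{tr}_{V_\infty}G(z)$ of $\mathscr E$. By (2.4) and the second equation of (3.1), $[\chi]=k\alpha$. By (2.4) and the first equation of (3.1),
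$$\chi(it)=\operatorname{tr}_{V_t}G(it)-\operatorname{tr}_{V_\infty}G(it)=q\big(\operatorname{tr}_{V_t}T(it)-\operatorname{tr}_{V_\infty}T(it)\big),$$
since both subspaces have dimension $d$.

Compute the last two traces in orthonormal bases that extend a common orthonormal basis of $V_t\cap V_\infty$. The common terms cancel. By Lemma 3.2 at most $k$ terms of each trace remain, and each has modulus at most $b$. Hence $|\chi(it)|\le2kqb$. Taking the mean over $t$ gives $k\alpha\le2kqb$. Since $k\ge1$ and $b>1$ was arbitrary, $\alpha\le2q$.

(b) Without lumps, $G_0=Q^0$ and $G(z)=e^{-zD/\alpha}Qe^{zD/\alpha}$, where $D$ is the diagonal matrix of reward rates. By (3.1), $\kappa(z)$ is an eigenvalue of $Q^{(d)}$ whenever $w_0(z)\ne0$. So $\kappa$ is a constant $\sigma$, and $\sigma-k\alpha$ is an eigenvalue $\sigma^0$ of $(Q^0)^{(d)}$. Thus $\alpha$ has the excluded form.

*Sharpness.* By rescaling time, take $\alpha=1$. Let $\varepsilon>0$. For each $c\in\{0,1\}$ take four states $c^+,c^-,y_c,x_c$ with reward rate $c$ and the following transitions:

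- $c^+$ and $c^-$ move to each other at rate $1/2$;
- at rate $\varepsilon$, $c^+$ moves to $y_{1-c}$ and $c^-$ moves to $x_{1-c}$;
- at rate $\varepsilon$, $y_c$ moves to $x_{1-c}$;
- $x_c$ is absorbing.

The largest jump rate is $\frac12+\varepsilon$. Write $\mu(i)$ for the law of the return from $i$, and $\mathrm B(\cdot,\cdot)$ for a beta law. Then $\mu(x_1)$ is the point mass at $1$, and $\mu(y_1)=\mathrm B(1,\varepsilon)$.

From $0^\pm$, the process leaves $\{0^+,0^-\}$ at time $t$ with density $\frac12\varepsilon e^{-\varepsilon t}(1+e^{-t})$ through its starting state, and with density $\frac12\varepsilon e^{-\varepsilon t}(1-e^{-t})$ through the other state. The difference is $\delta=\varepsilon/(1+\varepsilon)$ times the exponential density of rate $1+\varepsilon$. Under that density the discount factor $e^{-t}$ has law $\mathrm B(1+\varepsilon,1)$. The product of independent $\mathrm B(1+\varepsilon,1)$ and $\mathrm B(1,\varepsilon)$ variables has law $\mathrm B(1,1+\varepsilon)$, as their moments show. Therefore
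$$\mu(0^+)-\mu(0^-)=\delta\,\big(\mathrm B(1,1+\varepsilon)-\mathrm B(1+\varepsilon,1)\big).$$
By symmetry, $\mu(1^+)-\mu(1^-)$ is the image of this signed measure under $x\mapsto1-x$, and that image is its negative.

So the uniform initial distributions on $\{0^+,1^+\}$ and on $\{0^-,1^-\}$ give the same return distribution. Yet $Y$ changes value twice with probability $(1+\delta)/2$ in the first case and $(1-\delta)/2$ in the second. ∎

**COROLLARY 3.3.** *If the reward processes $(Y,L)$ and $(\tilde Y,\tilde L)$ of two finite models have different laws, then $R=_{\mathscr D}\tilde R$ for at most finitely many $\alpha$.*

PROOF. The Taylor coefficients of $G$ and $v$ are polynomials in $1/\alpha$. By (2.3), the $m$th Taylor coefficient of $\Phi$ is obtained from these, the earlier coefficients of $\Phi$, and $(m\alpha I-Q)^{-1}$. Hence every moment of the return is a rational function of $\alpha$. If the return distributions agree for infinitely many $\alpha$, they agree for all $\alpha>0$.

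In that case choose $\alpha>2q$ such that $(y,l)\mapsto y/\alpha+l$ is injective on the finite set consisting of $(0,0)$ and the possible jumps of the two reward processes. The reward process is then the same function of $Z$ in both models. Theorem 1(a) gives a contradiction. ∎

These results bear on the question of Lippitt, Sethuraman and Tang. In their model the stationary mRNA count is a Poisson mixture, and so determines its mixing law. The mixing variable is the return of the time-reversed stationary promoter chain, with $\alpha$ the degradation rate and $r$ the transcription rate. Time reversal preserves jump rates. Hence, among finite irreducible promoters with jump rates below $\alpha/2$, the count distribution determines the law of the stationary transcription rate process.

**4. The state space need not be finite.** Now let $X$ be a Markov jump process on any measurable space, with any initial distribution and with jump rates at most $q$. By this we mean that its generator is $q(P-I)$ for a Markov kernel $P$. There are no lumps, and $Y_t=r(X_t)$ for a measurable $r$ taking finitely many values. Some restriction on $r$ is needed: a process that never moves, with $Y_0$ distributed as $\alpha R$, reproduces any return distribution.

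Traces are no longer available. Instead we show that a certain family of subspaces moves too slowly to move at all. The use of small residues to pass from monodromy to the coefficients of an equation goes back to Lappo-Danilevsky (1953). Lemma 4.1 is related to the bound of Lehto (1959) on spherical derivatives, and its proof uses the comparison method of Ahlfors (1938).

Let $\mathscr H$ be a complex Hilbert space. A family of closed subspaces $N(z)$ is *holomorphic* if locally $N(z)=J(z)N_*$, where $N_*$ is a fixed closed subspace and $J$ is a holomorphic function whose values are bounded invertible operators. The orthogonal projection $\Pi(z)$ onto $N(z)$ is then continuous in norm. Define the *speed* of the family by
$$\beta(z)=\|(I-\Pi)J'J^{-1}\Pi\| .$$
If $x(z)\in N(z)$ is holomorphic, then $(I-\Pi)x'=(I-\Pi)J'J^{-1}x$. So $\beta(z)$ is the norm of the map $x(z)\mapsto(I-\Pi(z))x'(z)$, and it does not depend on the choice of $J$.

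**LEMMA 4.1.** *Let $N$ be a holomorphic family on the whole Riemann sphere. If $\beta(z)\le\varepsilon/|\operatorname{Im}z|$ for all nonreal $z$, where $2\varepsilon\cosh1<1$, then $N$ is constant.*

PROOF. The function $\beta$ is continuous on $\mathbb C$. It is $O(|z|^{-2})$ at infinity, because $J$ is holomorphic in $1/z$ there.

Near a point $z_0$, the subspace $N(z)$ is the graph of a holomorphic operator function $C(z):N(z_0)\to N(z_0)^\perp$ with $C(z_0)=0$. For $x\in N(z_0)$, the section $x+C(z)x$ has norm at most $(1+\|C\|^2)^{1/2}\|x\|$, and its derivative is $y=C'x$. The vector $y-C^*y$ is orthogonal to the graph, so the distance from $y$ to the graph is at least $(1+\|C\|^2)^{-1/2}\|y\|$. Therefore
$$\beta(z)\ge\frac{\|C'(z)\|}{1+\|C(z)\|^2},\tag{4.1}$$
with equality at $z_0$.

Suppose $\beta_0=\beta(z_0)>0$. On the circle $|z-z_0|=\rho$ we have $\|C\|^2=\beta_0^2\rho^2+O(\rho^3)$. Since $\log\|C'\|$ is subharmonic,
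$$\frac1{2\pi}\int_0^{2\pi}\log\beta(z_0+\rho e^{it})\,dt\ \ge\ \log\beta_0-\beta_0^2\rho^2+O(\rho^3).\tag{4.2}$$

Assume that $\beta$ is not identically zero. Choose $\gamma$ with $2\varepsilon\cosh1<\gamma<1$. For $a>0$ put
$$\psi_a(z)=\frac{\gamma a}{2\cosh(a\operatorname{Im}z)},\qquad H(a)=\max_{|\operatorname{Im}z|\le1/a}\frac{\beta(z)}{\psi_a(z)} .$$
Since $\beta$ is uniformly continuous and vanishes at infinity, the maximum is attained and $H$ is continuous. Also $H(a)\to0$ as $a\to\infty$, and $H(a)\to\infty$ as $a\to0$. Choose $a$ with $H(a)=1$, and a point $z_0$ attaining the maximum.

On the edges of the strip, $\beta\le\varepsilon a<\psi_a$. So $z_0$ is an interior point, and $\beta\le\psi_a$ near $z_0$ with equality at $z_0$. The Laplacian of $\log\psi_a$ is $-4\psi_a^2/\gamma^2$. The left side of (4.2) is therefore at most
$$\log\beta_0-\gamma^{-2}\beta_0^2\rho^2+O(\rho^3).$$
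As $\gamma<1$, this contradicts (4.2) for small $\rho$. Thus $\beta\equiv0$, and (4.1) shows that $N$ is constant. ∎

**LEMMA 4.2.** *Let $\Xi\subset\mathbb C$ be finite and let $B(z)=\sum_{c\in\Xi}B_c/(z-c)$. Suppose that each operator $B_c$, and also $\sum_cB_c$, has norm less than $1/2$. Let $h$ be a local solution of $h'=Bh$, and let $N(z)$ be the closed span of the values at $z$ of all analytic continuations of $h$ in $\mathbb C\setminus\Xi$. Then $N$ extends to a holomorphic family on the Riemann sphere.*

PROOF. Solving the equation along a path from $z$ to $z_1$ maps $N(z)$ onto $N(z_1)$. So on $\mathbb C\setminus\Xi$ any local fundamental solution serves as $J$.

Near $c\in\Xi$ use the coordinate $x=z-c$, and near infinity use $x=1/z$. The equation becomes
$$x\,dh/dx=(M_0+xM_1+x^2M_2+\cdots)h,\qquad\|M_0\|<1/2 .$$
Following the method of Frobenius, seek a fundamental solution $J(x)x^{M_0}$ with $J(x)=\sum_jJ_jx^j$ and $J_0=I$. This requires
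$$jJ_j+J_jM_0-M_0J_j=\sum_{l=1}^jM_lJ_{j-l}\qquad(j\ge1).$$
The map applied to $J_j$ on the left has an inverse of norm at most $(1-2\|M_0\|)^{-1}$. So the $J_j$ exist and grow at most geometrically, and $J$ is holomorphic and invertible near $0$.

On the universal cover of a small punctured disc we have $N=J(x)x^{M_0}N_*$ for a fixed closed subspace $N_*$. Since $N$ is single valued, $N_*$ is invariant under $e^{2\pi iM_0}$. Because $\|M_0\|<1/2$, the spectrum of this operator avoids $(-\infty,0]$, and its principal logarithm is $2\pi iM_0$. By Runge's theorem, the principal logarithm is a locally uniform limit of polynomials on the slit plane. Hence $N_*$ is invariant under $M_0$, and so under $x^{\pm M_0}$. Thus $N=J(x)N_*$, which extends across $x=0$. ∎

**THEOREM 2.** *Let two Markov jump processes on arbitrary state spaces have jump rates at most $q$, finitely many reward rates, and no lumps.*

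(a) *If $\alpha\ge3.1\,q$ and $R=_{\mathscr D}\tilde R$, then $Y$ and $\tilde Y$ have the same law.*

(b) *If $Y$ and $\tilde Y$ have different laws, the set of $\alpha$ for which $R=_{\mathscr D}\tilde R$ is finite or is a sequence tending to $0$.*

PROOF. (a) Put $\eta=q/\alpha$. Since $2\cosh1<3.1$, we can choose $b>1$ so that $\varepsilon=\eta b$ satisfies $2\varepsilon\cosh1<1$. In particular $\varepsilon<1/2$.

Let $\Xi\subset\mathbb R$ be the finite set of reward rates of both processes, and let $\Omega=\Xi^{\{0,1,\dots\}}$. We may write $Y_t=\xi_j$ for $\tau_j\le t<\tau_{j+1}$, where $\tau_0=0$, the later $\tau_j$ form a Poisson process of rate $q$, and $\xi\in\Omega$ is independent of them. Then
$$\alpha R=\sum_{j\ge0}\xi_jV_j,\qquad V_j=e^{-\alpha\tau_j}-e^{-\alpha\tau_{j+1}} .\tag{4.3}$$
Let $\mu$ and $\tilde\mu$ be the laws of $\xi$ for the two processes. It suffices to prove $\mu=\tilde\mu$.

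Let $\vartheta$ be the shift on $\Omega$, and put
$$m=\sum_{k\ge0}b^{-2k}(\mu+\tilde\mu)\circ\vartheta^{-k},\qquad\mathscr H=L^2(m).$$
Since $m\circ\vartheta^{-1}\le b^2m$, the operator $T\phi=\phi\circ\vartheta$ has norm at most $b$. The functional $\ell(\phi)=\int\phi\,d(\mu-\tilde\mu)$ is continuous on $\mathscr H$. Let $P_c$ be multiplication by the indicator of $\{\xi_0=c\}$. The operator $D=\sum_ccP_c$ is self-adjoint.

For real $z>\max\Xi$, define a continuous function $h(z)$ on $\Omega$ by
$$h(z)(\xi)=E\Big(z-\sum_j\xi_jV_j\Big)^{-\eta},$$
where the expectation is over the $V_j$ only. This is the transform used in the Markov–Krein correspondence. By (4.3) and the hypothesis, $\ell(h(z))=0$. Also $z^\eta h(z)\to1$ uniformly as $z\to\infty$.

The variable $e^{-\alpha\tau_1}$ has density $\eta u^{\eta-1}$ on $(0,1)$. Conditioning on it, and then substituting $x=\xi_0+(z-\xi_0)/u$, gives
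$$h(z)(\xi)=\eta\int_0^1h\Big(\xi_0+\frac{z-\xi_0}u\Big)(\vartheta\xi)\,\frac{du}u=\eta\int_z^\infty\frac{h(x)(\vartheta\xi)}{x-\xi_0}\,dx .$$
Therefore $h'=Bh$, where
$$B(z)=-\eta(z-D)^{-1}T=-\eta\sum_{c\in\Xi}\frac{P_cT}{z-c}.$$

The residues of $B$ and their sum have norm at most $\varepsilon$, so Lemma 4.2 applies. For nonreal $z$, taking a fundamental solution as $J$ shows that the resulting family has speed
$$\beta(z)\le\|B(z)\|\le\varepsilon/|\operatorname{Im}z| .$$
By Lemma 4.1, $N(z)$ is a fixed subspace $N$.

The functional $\ell$ vanishes on every continuation of $h$, hence on $N$. The constant function $1=\lim z^\eta h(z)$ lies in $N$. Solutions starting in $N$ stay in $N$, so $B(z)N\subset N$ for all $z\notin\Xi$. Taking residues, $N$ is invariant under each $P_cT$. It therefore contains
$$P_{c_0}T\,P_{c_1}T\cdots P_{c_k}T\,1,$$
which is the indicator of $\{\xi_0=c_0,\dots,\xi_k=c_k\}$. Thus $\mu$ and $\tilde\mu$ agree on cylinder sets, and $\mu=\tilde\mu$.

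(b) The returns are bounded, and their moments
$$ER^k=\int_{[0,\infty)^k} e^{-\alpha(t_1+\cdots+t_k)}E[Y_{t_1}\cdots Y_{t_k}]\,dt_1\cdots dt_k$$
are analytic in $\alpha>0$. If the set in question had a positive limit point, it would contain every $\alpha>0$, contrary to (a). By (a) it is also bounded. ∎

The proof uses nothing about the law of $\xi$, and the $V_j$ are the stick-breaking weights of a Dirichlet process of total mass $\eta$. So for a given $\eta\le1/3.1$, the law of $\sum_j\xi_jV_j$ determines the joint law of the sequence $\xi$, among all sequences with finite range that are independent of the weights.

The best factor in Theorem 2 lies between $2$ and $3.1$, and we do not know its value. Theorem 1 leaves open the case $\alpha=2q$.

**5. Describing all moment optimal policies.** We return to the decision process of Jaquette (1975). It has finitely many states, finite action sets $A_i$, reward rates $r(i,a)$, and generator entries $q(j\mid i,a)$. Let $q$ be the largest jump rate. An action vector $f$ has generator $Q_f$ and reward vector $r_f$, and defines the stationary policy $f^\infty$.

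Policies may depend on the history and may randomize. We require only that the action $a_t$ be progressively measurable for a filtration in which $X$ jumps to $j$ with intensity $q(j\mid X_t,a_t)$. Reward paths that agree for almost all $t$ are identified. A policy is *moment optimal from $i$* if it lexicographically maximizes $(E_iR,-E_iR^2,E_iR^3,\dots)$ among all policies.

Jaquette's Theorem 1 states that the set $F^\infty$ of action vectors that are moment optimal among stationary policies is nonempty. His order compares the vectors of signed moments, indexed by the initial state, at the first moment where they differ.

Let $W_f$ be the smallest space of column vectors that contains $\mathbf 1$ and is invariant under $Q_f$ and under componentwise multiplication by $r_f$. Define
$$A_i(f)=\Big\{a\in A_i:\ r(i,a)=r(i,f(i)),\ \ \sum_j\big(q(j\mid i,a)-q(j\mid i,f(i))\big)w_j=0\ \text{ for all }w\in W_f\Big\}.$$
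Given $f$, these sets are found by linear algebra and do not involve $\alpha$.

**THEOREM 3.** *For each finite state and action decision process there is a finite set $\mathscr A\subset(0,2q]$ with the following property. Let $\alpha\notin\mathscr A$ and $f\in F^\infty$. For any policy $\pi$ and initial state $i$, these statements are equivalent.*

(a) *$\pi$ is moment optimal from $i$.*

(b) *Almost surely, $a_t\in A_{X_t}(f)$ for almost all $t$.*

(c) *The reward rate process has the same law under $\pi$ as under $f^\infty$.*

*In particular, $F^\infty$ is the Cartesian product of the sets $A_i(f)$.*

PROOF. Let $\mathscr A$ consist of those $\alpha$ at which two stationary policies, from some common initial state, have equal return distributions but reward processes with different laws. It is finite by Corollary 3.3, and it lies in $(0,2q]$ by Theorem 1.

Write $U^\pi_i(\lambda)=-E_i^\pi e^{-\lambda R}$ and $U=U^{f^\infty}$. The components of Jaquette's criterion operator applied to $U$ are
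$$\Delta(j,a,\lambda)=-\lambda r(j,a)U_j(\lambda)+\sum_kq(k\mid j,a)U_k(\lambda)-\alpha\lambda U_j'(\lambda).$$
These functions are entire and vanish at $\lambda=0$. By Lemma 2.1, $\Delta(j,f(j),\cdot)\equiv0$.

Let $R_t$ be the discounted return up to time $t$. Apply Dynkin's formula to $e^{-\lambda R_t}U_{X_t}(\lambda e^{-\alpha t})$ and let $t\to\infty$. Dominated convergence gives
$$U_i^\pi(\lambda)-U_i(\lambda)=E_i^\pi\int_0^\infty e^{-\lambda R_t}\,\Delta(X_t,a_t,\lambda e^{-\alpha t})\,dt .\tag{5.1}$$

Choose $\lambda_0>0$ so that each $\Delta(j,a,\cdot)$ is identically zero or has no zero in $(0,\lambda_0]$. None is positive there. Otherwise, by (5.1), changing $f(j)$ to $a$ would increase $U_j$ and decrease no component of $U$ on that interval, contrary to $f\in F^\infty$.

It follows from (5.1) that $f^\infty$ is moment optimal from every state among all policies. Moreover $\pi$ is moment optimal from $i$ exactly when $U_i^\pi=U_i$. This holds exactly when, almost surely and for almost all $t$, it uses actions with $\Delta\equiv0$. So (a) and (b) are equivalent once we show that
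$$\Delta(j,a,\cdot)\equiv0\quad\text{if and only if}\quad a\in A_j(f).\tag{5.2}$$

The Taylor coefficients $u_m$ of $U$ satisfy $u_0=-\mathbf 1$ and $(Q_f-m\alpha I)u_m=\operatorname{diag}(r_f)\,u_{m-1}$. Hence they lie in $W_f$. If $a\in A_j(f)$, then $\Delta(j,a,\cdot)=\Delta(j,f(j),\cdot)\equiv0$.

Conversely, suppose $\Delta(j,a,\cdot)\equiv0$, and let $g$ agree with $f$ except that $g(j)=a$. By (5.1), $g^\infty$ and $f^\infty$ have the same return distribution from every state. Since $\alpha\notin\mathscr A$, their reward processes have the same law from every state. In particular $r_g=r_f$. Let $P_c$ be the diagonal projection onto the states where $r_f=c$. The vectors of probabilities
$$P_{c_0}e^{t_1Q}P_{c_1}\cdots e^{t_kQ}P_{c_k}\mathbf 1\qquad(k\ge0,\ t_1,\dots,t_k\ge0)\tag{5.3}$$
are the same for $Q=Q_f$ and $Q=Q_g$, and they span $W_f$. If $w$ is such a vector, then $e^{tQ}w=\sum_cP_ce^{tQ}w$ is a sum of such vectors. Thus $e^{tQ_g}w=e^{tQ_f}w$ for all $w\in W_f$. Differentiating at $t=0$ gives $a\in A_j(f)$. This proves (5.2).

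Assume (b). For $w\in W_f$, the process $(e^{(t-s)Q_f}w)(X_s)$, $0\le s\le t$, is a martingale under $\pi$, because every action used acts on $W_f$ as $f$ does. Conditioning backward through the observation times shows that the finite dimensional distributions of $r_f(X_t)$ under $\pi$ are given by (5.3) with $Q=Q_f$. Since $r(X_t,a_t)=r_f(X_t)$ for almost all $t$, (c) follows. Finally, (c) implies equal return distributions, and hence (a). ∎

For $\alpha\notin\mathscr A$, then, moment optimality admits no refinement that depends only on the law of the reward stream. Two moment optimal policies agree under every such criterion, including returns at other discount rates, finite horizon returns, and long run averages.

The exceptional set cannot be dropped. Add to the eight state example of Theorem 1 a starting state with reward rate $2$ and two actions, which lead at rate $\varepsilon$ to its two initial distributions. At $\alpha=1$ both stationary policies are moment optimal, and their reward processes have different laws.
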